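# Sound and Complete Noise-Free Abstractions of Sparse, Incrementally Stable Stochastic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a stochastic network by its noise-free counterpart causes an error of the order of the noise, however fine the quantization. We show that noise-free abstractions need not have this error. We consider discrete-time networks of bounded degree that are incrementally input-to-state stable in the first moment, with bounded states, independent bounded noises and finite, independently selectable local inputs. Specifications constrain the joint law of each subsystem and its neighbors at every time.

For every $\varepsilon>0$, we replace each subsystem by a finite transition system that carries no probabilities and whose size does not depend on the number $N$ of subsystems. The composition is sound and complete up to $\varepsilon$, over the infinite horizon, with respect to all centralized randomized feedback controllers. In particular, synthesis under local chance constraints reduces to an ordinary safety game. A second construction, which uses a table depending on the graph, is fully deterministic. In contrast, we exhibit networks for which approximate bisimulation of the same laws under feedback requires $N^{1-o(1)}$ bits per subsystem. The constants are large, and we make no claim about the cost of solving the abstract problem.

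**Keywords:** Stochastic systems, Symbolic control, Compositional abstraction, Chance constraints, Scenario trees

## 1 Introduction

Finite abstractions of stochastic control systems are of two kinds [2]. The first kind keeps the probabilities and produces a finite or uncertain Markov decision process. Such models can be built compositionally [3] or in factored form [4], and conditions for their asymptotic optimality are known [5]. The second kind is an ordinary transition system, to which the methods of non-stochastic symbolic control apply [6]. Zamani et al. [7] obtained such models for incrementally stable systems by comparing noisy and noise-free trajectories. A variant whose states are input sequences was developed in [8].

Saharsh et al. [1] recently carried the second approach over to interconnected systems. They ask for a scalable noise-free abstraction that is equivalent to the network in both directions. Abstract controllers should refine to concrete ones (soundness), and failure on the abstraction should rule out a concrete controller (completeness). Their relation compares a random state with a single point, which leaves three gaps. The precision cannot go below the spread of the noise. The input signals being compared do not react to the noise. Finally, as they note, the resulting safety guarantee concerns the mean.

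A natural remedy is to follow several noise-free copies of the plant, as in particle control [9], sparse sampling [10] and scenario trees [11]. For networks this meets an obstacle. A centralized controller has exponentially many joint inputs and may tailor them to the chosen scenarios. Accordingly, the sample bounds in [10, 11] grow with the logarithm of the number of actions or with the dimension of the decision. For $N$ subsystems they ask for order $N$ branches at each stage.

This paper removes the dependence on $N$. We assume bounded degree, bounded states and noises, finite local input sets, and incremental stability in the first moment. The graph is otherwise arbitrary and the noise need not be small. Our results are the following.

- **A local noise-free model (Theorem 2).** Each subsystem is replaced by $M$ copies of its symbolic model, exposed to one adversarial disturbance, with $M$ independent of $N$. Any sequence of local laws that a feedback controller produces can be enforced on the composition up to $\varepsilon$. Every abstract strategy has an explicit refinement. Local chance constraints thus become a safety game (Corollary 1).
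- **A deterministic model (Theorem 3).** There is a deterministic network on the same graph, again of bounded local size, whose output sequences are within Hausdorff distance $\varepsilon$ of those achievable by feedback.
- **A uniform sampling theorem (Theorem 1).** Both constructions rest on the fact that a bounded number of noise vectors can replace the expectation in the Bellman recursion. This holds simultaneously for all finite-horizon payoffs made of local terms, whatever their weights.
- **A limit on bisimulation (Theorem 4).** For some networks in the class, every finite system that is approximately bisimilar to the feedback-controlled evolution of the laws has $2^{N^{2-o(1)}}$ states. Completeness can therefore be obtained with components of bounded size, while bisimulation cannot.

Compared with [1, 7], the precision is arbitrary, and compared with [1, 7, 8], the inputs may react to the noise. Unlike the models of [3–5], ours contain no probabilities. Pflug and Pichler [12] obtain dimension-free scenario counts for approximation in the nested distance. Our trees do not approximate the noise in that sense: a bounded number of points cannot approximate $N$ independent fair bits in transport distance, even per coordinate.

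Several ideas in the proofs are borrowed. Trading randomness for an alternation of quantifiers by means of shifts is due to Lautemann [13], and parallel copies play a similar role in Arthur–Merlin games [14]. The cutting of weights in Lemma 2 is a shifting argument in the spirit of [15, 16]. The lower bound uses short assignment testers [17, 18] and expander degree reduction [19].

## 2 Preliminaries and Problem statement

**Notations:** We write $[M]=\{1,\dots,M\}$, and $\mathbb Z_m$ denotes the integers modulo $m$. For vectors, $\|\cdot\|$ is the infinity norm, and $W_1$ is the corresponding Wasserstein distance. The closed $\varrho$-neighborhood of a set $C$ is $C^\varrho$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Sums of sets are Minkowski sums.

### 2.1 Interconnected discrete-time stochastic control systems

Fix an undirected graph on $[N]$. Let $\mathcal N_i$ consist of $i$ and its neighbors, and suppose $|\mathcal N_i|\le d$, where $d\ge2$. The network $\Sigma$ is

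$$x_i(k+1)=f_i\big(x_{\mathcal N_i}(k),u_i(k),w_i(k)\big),\qquad i\in[N].\tag{1}$$

The state $x_i$ lies in a Borel set $X_i\subseteq[0,1]^n$. The input $u_i$ lies in a set $U_i$ with at most $r$ elements. We put $X=\prod_iX_i$, and all joint inputs in $U=\prod_iU_i$ are allowed. The noises $w_i(k)\in[0,1]^p$ are independent, with laws depending only on $i$. Each $f_i$ is Borel, takes values in $X_i$, and is $L$-Lipschitz in $w_i$.

A *controller* draws $u(k)$ from a Borel kernel that depends on all past and present states and all past inputs of the network. From an initial state $x^0$ it produces the *local laws*

$$y_i(k)=\operatorname{Law}\big(x_{\mathcal N_i}(k)\big).$$

Let $\mathcal B(x^0)$ be the set of all families $y=(y_i(k))_{i,k}$ obtained in this way, and put

$$\operatorname{dist}(y,y')=\sup_{k\ge0}\max_{i\in[N]}W_1\big(y_i(k),y_i'(k)\big).$$

A filtration $(\mathcal F_k)$ is *admissible* if $w(k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Every input process adapted to an admissible filtration also gives an element of $\mathcal B(x^0)$. Indeed, the conditional laws of $u(k)$ given the state and input history form a controller with the same closed-loop law. We therefore use controllers and adapted inputs interchangeably.

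### 2.2 Incremental input-to-state stability in the first moment

**Assumption 1.** There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ with the following property. Take any admissible filtration, an adapted input $u$ and an adapted solution $x$ of (1). Let $x'$ be an adapted $X$-valued process such that

$$\mathbb E\big\|x_i'(k+1)-f_i(x'_{\mathcal N_i}(k),u_i(k),w_i(k))\big\|\le\nu\quad\text{for all }i,k.$$

Then, for all $k$,

$$\max_i\mathbb E\|x_i(k)-x_i'(k)\|\le\beta\big(\max_i\mathbb E\|x_i(0)-x_i'(0)\|,\,k\big)+\gamma(\nu).$$

This is a network-level version of the $\delta$-ISS-$M_1$ property of [1, 7]. The two processes see the same noise, so no offset appears, and the inputs may be random. A small-gain condition implies it (Appendix A.1).

We call $(d,n,p,r,L,\beta,\gamma)$ the *parameters* of the network. They do not include $N$.

### 2.3 Transition systems and approximate bisimulation

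We use transition systems with external and internal inputs as in [1, Definition 4]. All compositions are exact: the internal input of component $i$ is the current state of its neighbors. A *strategy* selects the external input of the composition from its state history. A *play* is an infinite run consistent with the strategy. Outputs are families of local laws, compared by $\max_iW_1$.

We write $S_1\preccurlyeq^\varepsilon S_2$ if there is a relation between their states such that:

1. each initial state of $S_1$ is related to an initial state of $S_2$;
2. related states have outputs within $\varepsilon$;
3. if $s_1$ is related to $s_2$, then each successor of $s_1$ is related to some successor of $s_2$.

The systems are *$\varepsilon$-bisimilar* if $S_1\preccurlyeq^\varepsilon S_2$ and $S_2\preccurlyeq^\varepsilon S_1$. This is the notion of [1, Special Case 2] with no bound on the input mismatch.

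### 2.4 Problem formulation

**Problem.** Given $\varepsilon>0$, replace every subsystem by a finite transition system whose size depends only on $\varepsilon$ and the parameters. Up to $\varepsilon$, the composition should be able to enforce exactly those constraints on the local laws that some controller of $\Sigma$ can enforce.

## 3 On the distance between noisy and sampled networks

Throughout Sections 3, 4.1 and 4.2, Assumption 1 holds and $\varepsilon\in(0,1)$ is fixed. Choose $\nu>0$ and an integer $T\ge1$ such that

$$d\big(\beta(\nu,0)+\gamma(\nu)\big)\le\frac\varepsilon3,\qquad \frac dT\sum_{t=0}^{T-1}\beta(1,t)\le\frac\varepsilon3.\tag{2}$$

### 3.1 Quantization

Choose $\hat X_i\subseteq X_i$ with at most $n_x=\lceil2/\nu\rceil^n$ points, and a Borel map $q_i:X_i\to\hat X_i$ with $\|q_i(x)-x\|\le\nu/2$. Put $\hat X=\prod_i\hat X_i$ and $q=(q_i)_i$.

There are an integer $m=m(\nu,p,L)$, points $\omega_i(e)\in[0,1]^p$ for $e\in\mathbb Z_m$, and a coupling of $w_i$ with a *uniform* variable $e_i\in\mathbb Z_m$, such that

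$$L\,\mathbb E\|w_i-\omega_i(e_i)\|\le\nu/2.$$

To obtain them, partition the cube into small cells and round the cell probabilities to multiples of $1/m$. The symbolic dynamics are

$$\hat f_i(z,u_i,e_i)=q_i\big(f_i(z,u_i,\omega_i(e_i))\big),\qquad z\in\hat X_{\mathcal N_i}.$$

We generate each $e_i(k)$ from $w_i(k)$ by independent randomization and include it in $\mathcal F_{k+1}$. Then $e(k)$ is uniform on $\mathbb Z_m^N$ and independent of $\mathcal F_k$.

**Lemma 1.** *Let $u$ be adapted and let $x$ solve (1) from $x^0$. Let $\hat x(k_0)=z\in\hat X$ and $\hat x(k+1)=\hat f(\hat x(k),u(k),e(k))$ for $k\ge k_0$. Then, for all $i$ and $t\ge0$,*

$$W_1\big(\operatorname{Law}x_{\mathcal N_i}(k_0+t),\ \operatorname{Law}\hat x_{\mathcal N_i}(k_0+t)\big)\le\varepsilon/3+d\beta(1,t).$$

*If $k_0=0$ and $z=q(x^0)$, the bound is $\varepsilon/3$.*

*Proof.* The process $\hat x$ satisfies the hypothesis on $x'$ in Assumption 1, with time shifted by $k_0$. The initial distance is at most $1$ in general and at most $\nu$ in the special case. Sum the resulting bounds over the at most $d$ subsystems in $\mathcal N_i$ and use (2). $\square$

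### 3.2 Profiles and local payoffs

Consider $T$ steps of the symbolic network. They are described by a sequence

$$z,\ u(0),\ e(0),\ \dots,\ u(T-1),\ e(T-1),\tag{3}$$

where $z\in\hat X$ is the starting state. Repeating elements if necessary, we index all $\hat X_i$ by $[n_x]$ and all $U_i$ by $[r]$. The entries of (3) that belong to one subsystem then range over a common alphabet $\Theta$ with $|\Theta|=n_x(rm)^T$.

Let $B_i$ be the graph ball of radius $T$ around $i$. For $t<T$, the state $\hat x_{\mathcal N_i}(t)$ depends only on the entries of (3) at subsystems in $B_i$. Let $H$ be the graph joining distinct $i,j$ when $B_i\cap B_j\ne\emptyset$, and put $D=d^{2T}$. Every $B_i$ and every closed neighborhood in $H$ has at most $D$ elements. Every subsystem lies in at most $D$ of the balls. We write $B_S=\bigcup_{i\in S}B_i$.

A *position* is a nonempty initial segment of (3). It is a *chance position of stage $t$* if it ends with $u(t)$. A *policy* from a position $h$ is a tuple $\pi=(\pi_1,\dots,\pi_N)$. Its component $\pi_j$ prescribes each remaining input of subsystem $j$ as a function of the earlier noise vectors of the whole network. The remaining noise vectors are independent and uniform.

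Let $\mathcal C$ be the set of triples $(i,t,\zeta)$ with $0\le t<T$ and $\zeta\in\hat X_{\mathcal N_i}$. The *profile* $P(h,\pi)\in[0,1]^{\mathcal C}$ lists the probabilities that $\hat x_{\mathcal N_i}(t)=\zeta$. Set

$$K(h)=\operatorname{conv}\{P(h,\pi):\pi\text{ a policy from }h\}.$$

Put $A=n_x^d$. If two profiles differ by at most $\eta$ in the infinity norm, their local laws differ by at most $A\eta$ in $W_1$.

A *local payoff* is a family $F=(F_i)_i$ of arbitrary functions $F_i:\Theta^{B_i}\to\mathbb R$. Its norm and its value are

$$\|F\|=\sum_i\|F_i\|_\infty,\qquad V(F;h)=\max_\pi\mathbb E\sum_iF_i.$$

The value is computed by backward recursion, maximizing over inputs and averaging over noises. Let $F_S$ be obtained from $F$ by setting $F_i=0$ for $i\notin S$. Since $U$ is a product, the recursion gives the following properties.

- **(V1)** $V(\cdot\,;h)$ is positively homogeneous and $1$-Lipschitz.
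- **(V2)** $V(F_S;h)$ depends only on the entries of $h$ in $B_S$. If $B_S\cap B_{S'}=\emptyset$, then $V(F_{S\cup S'};h)=V(F_S;h)+V(F_{S'};h)$.
- **(V3)** Changing the entries of $h$ at one subsystem $j$ changes $V(F;h)$ by at most $2\sum_{i:\,j\in B_i}\|F_i\|_\infty$.

For $\lambda\in\mathbb R^{\mathcal C}$, define $F_i^\lambda=\sum_{t,\zeta}\lambda_{(i,t,\zeta)}\mathbf 1\{\hat x_{\mathcal N_i}(t)=\zeta\}$. Then

$$\max_{P\in K(h)}\langle\lambda,P\rangle=V(F^\lambda;h),\qquad\|F^\lambda\|\le\|\lambda\|_1.\tag{4}$$

By the recursion, no adapted input earns more than $V(F^\lambda;z)$ from $z$. Hence the profile of every adapted input lies in $K(z)$.

We also use two standard facts. Support functions add under Minkowski sums. Two compact convex sets are within Hausdorff distance $\eta$ in the infinity norm if their support functions differ by at most $\eta\|\lambda\|_1$ for all $\lambda$.

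### 3.3 A bounded number of scenarios for all local payoffs

The terms of a payoff may have very different sizes. The next lemma separates the scales.

**Lemma 2.** *For $\eta_0\in(0,1)$ there is $R=R(D,\eta_0)$ with the following property. For any weights $\mu_i\ge0$, one can delete vertices of total weight at most $\eta_0\sum_i\mu_i$ from $H$ so that every remaining component $S$ satisfies $0<\max_S\mu_i\le R\min_S\mu_i$.*

*Proof.* Put $\kappa=2D/\eta_0$ and $J=\lceil2/\eta_0\rceil$. Delete all vertices of weight zero, and every $i$ that has a neighbor $j$ with $\mu_j\ge\kappa\mu_i$. This removes weight at most $\sum_jD\mu_j/\kappa=\frac{\eta_0}2\sum_j\mu_j$.

Give each remaining vertex the level $\lfloor\log_\kappa\mu_i\rfloor$. The levels of adjacent remaining vertices differ by at most one. Delete the lightest residue class of levels modulo $J$, which has weight at most $\frac{\eta_0}2\sum_j\mu_j$. Each remaining component lies within $J-1$ consecutive levels, so $R=\kappa^J$ suffices. $\square$

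**Theorem 1.** *For $\eta\in(0,1)$ there is $M_0=M_0(\eta,D,|\Theta|)$ with the following property. Let $M\ge M_0$, and let $g^1,\dots,g^M$ be chance positions of the same stage $t$. Then there are $s^1,\dots,s^M\in\mathbb Z_m^N$ such that*

$$\Big|\frac1M\sum_{a=1}^M\big[V(F;g^a,s^a+v)-V(F;g^a)\big]\Big|\le\eta\|F\|\tag{5}$$

*for every local payoff $F$ and every $v\in\mathbb Z_m^N$.*

*Proof.* Substituting $e(t)+v$ for $e(t)$ turns $F$ into another local payoff with the same norm. The values at the positions $g^a$ do not change, because $e(t)$ is uniform. It is therefore enough to treat $v=0$.

Draw all $s_j^a$ independently and uniformly, and let $Z(F)$ be the average in (5). It has mean zero. By (V1), it is positively homogeneous and $2$-Lipschitz in $F$. Put $\eta_0=\eta/5$ and take $R$ from Lemma 2.

*Step 1: one connected set.* For a nonempty set $S$ that is connected in $H$, let $\mathcal G_S$ be the set of payoffs with $F=F_S$ whose terms take values in $\eta_0\mathbb Z\cap[-R,R]$. Then

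$$|\mathcal G_S|\le C_0^{|S|},\qquad C_0=(2R/\eta_0+1)^{|\Theta|^D}.$$

Let $F\in\mathcal G_S$. By (V2), $Z(F)$ depends on at most $MD|S|$ of the variables $s_j^a$. By (V3), each of them changes it by at most $2DR/M$. McDiarmid's inequality [20] gives

$$\mathbb P\big(|Z(F)|>\eta_0|S|\big)\le2\exp\Big(-\frac{\eta_0^2M|S|}{2D^3R^2}\Big).$$

Let $E_S$ be the event that $|Z(F)|>\eta_0|S|$ for some $F\in\mathcal G_S$. Then

$$\mathbb P(E_S)\le\alpha_M^{|S|},\qquad\alpha_M=2C_0\exp\Big(-\frac{\eta_0^2M}{2D^3R^2}\Big).$$

Choose $M_0$ so that $\alpha_{M_0}\le1/(16D^2)$.

*Step 2: all connected sets.* We apply the general Lovász local lemma [21, Lemma 5.1.1]. It states that, with positive probability, none of the events occurs if there are numbers $\tau_S\in(0,1)$ with

$$\mathbb P(E_S)\le\tau_S\prod_{S'\sim S}(1-\tau_{S'}).$$

Here $S'\sim S$ means that the two events depend on a common variable.

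At most $D^{2(j-1)}$ connected sets of size $j$ contain a given vertex, as one sees by walking around a spanning tree. With $\tau_S=(8D^2)^{-|S|}$, this gives $\sum_{S\ni i}\tau_S\le1/(7D^2)$. If $S'\sim S$, then $S'$ meets the closed $H$-neighborhood of $S$, which has at most $D|S|$ vertices. Hence

$$\prod_{S'\sim S}(1-\tau_{S'})\ge\exp\Big(-\frac{2|S|}{7D}\Big)\ge2^{-|S|}.$$

The condition of the local lemma holds. Fix an outcome in which no $E_S$ occurs.

*Step 3: an arbitrary payoff.* Apply Lemma 2 with $\mu_i=\|F_i\|_\infty$. For a remaining component $S$, put $\mu_S=\min_S\mu_i$. Rounding the terms of $F_S/\mu_S$ toward zero gives an element of $\mathcal G_S$ at distance at most $\eta_0|S|$. Therefore

$$|Z(F_S)|\le3\eta_0\mu_S|S|\le3\eta_0\|F_S\|.$$

Distinct components have disjoint sets $B_S$, so $Z$ is additive over them by (V2). The deleted terms change $Z$ by at most $2\eta_0\|F\|$. Thus $|Z(F)|\le5\eta_0\|F\|$. $\square$

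**Remark 1.** Step 2 only proves existence. However, $\sum_S\mathbb P(E_S)\le2N\alpha_M$. If one accepts $M=O(\log(N/\delta))$, independent samples satisfy (5) with probability at least $1-\delta$.

We also need an auxiliary statement of Shapley–Folkman type, which removes the randomization of the controller. Independent sampling [22] gives it with $M$ of order $\log N$. Appendix A.2 proves the form that we use.

**Lemma 3.** *Let $\eta\in(0,1)$ and $M\ge128(DTA)^2/\eta^3$. For $a\in[M]$, let $P^a$ map a finite product $\Pi_1^a\times\dots\times\Pi_N^a$ to $[0,1]^{\mathcal C}$. Suppose that its coordinate $(i,t,\zeta)$ depends only on the factors indexed by $B_i$. If each $\bar P^a$ lies in the convex hull of the range of $P^a$, then there are $\pi^1,\dots,\pi^M$ with*

$$\Big\|\frac1M\sum_a\big(P^a(\pi^a)-\bar P^a\big)\Big\|\le\eta.$$

The maps $\pi\mapsto P(h,\pi)$ have this form. Although each $\pi_j$ may read the noise of the whole network, only the components $\pi_j$ with $j\in B_i$ affect $\hat x_{\mathcal N_i}$.

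## 4 Compositional noise-free abstractions for interconnected systems

Put $\eta=\varepsilon/(6TA)$. Let $M_1$ be the least integer that is large enough for both Theorem 1 and Lemma 3. It depends only on $\varepsilon$ and the parameters.

To pass to the infinite horizon, we use $T$ staggered *lanes* $\ell=0,\dots,T-1$. Lane $\ell$ divides time into *blocks*, which start at time $0$ and at the positive times congruent to $\ell$ modulo $T$. The *age* of a lane is the time since its current block started.

Let $\delta_\ell(k)=\varepsilon/3$ if time $k$ lies in the first block of lane $\ell$. Otherwise let $\delta_\ell(k)=\varepsilon/3+d\beta(1,t)$, where $t$ is the age. These are the bounds of Lemma 1. Lanes that have left their first block have distinct ages, so (2) gives

$$\frac1T\sum_\ell\delta_\ell(k)\le\frac{2\varepsilon}3\quad\text{for all }k.\tag{6}$$

### 4.1 A local abstraction with an adversarial disturbance

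**Definition 1.** Let $M=TM_1$. The transition system $\hat S_i$ has states $(z_i^1,\dots,z_i^M)\in\hat X_i^M$, and initially every copy equals $q_i(x_i^0)$. Its external input assigns to each copy $a$ an input $u_i^a\in U_i$ and a *key* $s_i^a\in\mathbb Z_m$. Its successors are the states

$$\Big(\hat f_i\big(z^a_{\mathcal N_i},\,u_i^a,\,s_i^a+v_i\big)\Big)_{a\in[M]},\qquad v_i\in\mathbb Z_m.$$

The composition $\hat S$ has outputs $\hat y_i=\frac1M\sum_a\delta_{z^a_{\mathcal N_i}}$, the empirical laws of the copies.

The disturbance $v_i$ is chosen adversarially after the keys, but it is the same for all copies. Constructing $\hat S_i$ requires only subsystem $i$, the grids of its neighbors, and the constants $m$ and $M$.

**Example 1.** Suppose that a subsystem fails exactly when $e_i=0$. With one copy, the adversary can always cause a failure. With $m$ copies and distinct keys, exactly one copy fails whatever the adversary does. The fraction of failed copies is then the true probability $1/m$.

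**Theorem 2.** *Let $\Sigma$ be a network as in Section 2.1 that satisfies Assumption 1. The size of each $\hat S_i$ is bounded in terms of $\varepsilon$ and the parameters, and the following hold for every $x^0$.*

*(i) Soundness. For every strategy of $\hat S$ there is $y\in\mathcal B(x^0)$ with $\operatorname{dist}(y,\mathbb E\hat y)\le\varepsilon$. Here $\mathbb E\hat y$ is the mean output of the plays when the $v_i(k)$ are independent and uniform.*

*(ii) Completeness. For every $y\in\mathcal B(x^0)$ there is a strategy of $\hat S$ all of whose plays satisfy $\operatorname{dist}(y,\hat y)\le\varepsilon$.*

*Proof.* (i) At time $0$ the controller draws a uniform index $\mathbf a\in[M]$. It then maintains a play of the strategy. At time $k$ it applies $u^{\mathbf a}(k)$ to $\Sigma$, and it continues the play with

$$v(k)=e(k)-s^{\mathbf a}(k).$$

Conditionally on $\mathcal F_k$, this vector is uniform. So the $v(k)$ are independent, uniform, and independent of $\mathbf a$. The play is a function of these vectors, and consequently $z^{\mathbf a}_{\mathcal N_i}(k)$ has law $\mathbb E\hat y_i(k)$. On the other hand, $z^{\mathbf a}$ is the symbolic process started at $q(x^0)$ and driven by the applied input and by $e$. Lemma 1 proves the claim.

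(ii) *One block.* Consider $M_1$ copies at arbitrary states $z^a$, and a target $\bar P\in\frac1{M_1}\sum_aK(z^a)$. We show that their empirical profile over the next $T$ steps can be forced to lie within $2T\eta$ of $\bar P$.

Let $h^a$ be the position of copy $a$ after $t$ steps. We maintain the invariant that $\frac1{M_1}\sum_aK(h^a)$ contains a point within $2t\eta$ of $\bar P$. It holds for $t=0$.

Suppose it holds at $t$. Lemma 3 gives policies $\pi^a$ for which $P'=\frac1{M_1}\sum_aP(h^a,\pi^a)$ is within $(2t+1)\eta$ of $\bar P$. Let $u^a$ be the first input of $\pi^a$, and put $g^a=(h^a,u^a)$. Then $P'\in\frac1{M_1}\sum_aK(g^a)$. Play the inputs $u^a$, together with the keys $s^a$ that Theorem 1 provides for the positions $g^a$. By (4) and (5), for every $v$ the sets

$$\frac1{M_1}\sum_aK(g^a)\qquad\text{and}\qquad\frac1{M_1}\sum_aK(g^a,s^a+v)$$

are within Hausdorff distance $\eta$. The invariant therefore holds at $t+1$. The strategy need not observe $v$, since it can use the first value consistent with the observed transition.

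At $t=T$, each $K(h^a)$ is the single profile realized by copy $a$. This proves the claim for one block.

*All times.* Fix a controller that produces $y$. Assign $M_1$ copies to each lane. Suppose that a block starts at time $k_0$ with the copies of its lane at states $z^a$. Let $\bar P^a\in K(z^a)$ be the profile of the symbolic process of Lemma 1, started from $z^a$ at time $k_0$ and driven by the closed-loop input of the fixed controller. This is a deterministic vector, determined by $k_0$ and $z^a$.

Play the one-block strategy with target $\frac1{M_1}\sum_a\bar P^a$, stopping early if the block is shorter than $T$. By Lemma 1 and the convexity of $W_1$, the empirical law of lane $\ell$ on $\mathcal N_i$ at time $k$ is within

$$\delta_\ell(k)+2T\eta A=\delta_\ell(k)+\varepsilon/3$$

of $y_i(k)$. Averaging over the lanes and using (6) completes the proof. $\square$

**Remark 2.** The refinement in (i) does not measure the noise. Subsystem $i$ can draw $e_i(k)$ from its conditional law given $x_{\mathcal N_i}(k)$, $u_i(k)$ and $x_i(k+1)$, which leaves the closed-loop law unchanged. Beyond the information used by the abstract strategy, it needs only these measurements and the index $\mathbf a$, which is shared once.

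**Corollary 1.** *In the setting of Theorem 2, let $\varepsilon=\varrho^2$. Take Borel sets $C_i\subseteq X_{\mathcal N_i}$ and numbers $p_i\in[0,1]$. Consider the safety game on $\hat S$ in which, for every $i$, at least $(p_i-\varrho)M$ copies must lie in $C_i^\varrho$ at all times.*

*(i) If some controller achieves $\mathbb P(x_{\mathcal N_i}(k)\in C_i)\ge p_i$ for all $i,k$, then the game has a winning strategy.*

*(ii) Every winning strategy refines to a controller with $\mathbb P(x_{\mathcal N_i}(k)\in C_i^{2\varrho})\ge p_i-2\varrho$ for all $i,k$.*

*Proof.* If $W_1(\mu,\mu')\le\varrho^2$, then Markov's inequality for an optimal coupling gives $\mu'(C^\varrho)\ge\mu(C)-\varrho$. Combine this with Theorem 2(ii) for the first claim. For the second, use Theorem 2(i), noting that a linear constraint satisfied by every play is satisfied by $\mathbb E\hat y$. $\square$

The same argument handles bounds on expectations of Lipschitz functions, and in particular safety in the mean.

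### 4.2 A deterministic abstraction

The adversary can be removed at the price of a table that depends on the graph.

**Theorem 3.** *Let $\Sigma$ be a network as in Section 2.1 that satisfies Assumption 1. There are finite deterministic transition systems $\tilde S_i$, interconnected along the same graph, whose sizes are bounded in terms of $\varepsilon$ and the parameters, with the following property. For every $x^0$, the set of output sequences of their composition, initialized at $q(x^0)$, is within Hausdorff distance $\varepsilon$ of $\mathcal B(x^0)$ for the metric $\operatorname{dist}$.*

*Proof. Step 1: a scenario tree.* Put $b=M_1$. For each $t<T$, apply Theorem 1 with all $b$ positions equal to one fixed chance position $g_0$ of stage $t$. Denote the resulting vectors by $\xi(t,1),\dots,\xi(t,b)$. We claim that

$$\Big|\frac1b\sum_{j=1}^bV\big(F;g,\xi(t,j)\big)-V(F;g)\Big|\le\eta\|F\|\tag{7}$$

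for every $F$ and *every* chance position $g$ of stage $t$. To see this, freeze the arguments of $F$ up to $u(t)$ at the entries of $g$. The result is a local payoff of no larger norm. Its values at $g_0$ and its extensions are those of $F$ at $g$ and its extensions, so (5) gives (7). The table $\xi$ does not depend on the maps $f_i$.

In the *tree problem*, $e(t)$ is replaced by $\xi(t,\sigma_t)$, where the $\sigma_t\in[b]$ are independent and uniform. A *tree policy* chooses $u(t)$ as a function of $\sigma_0,\dots,\sigma_{t-1}$. Let $K^\xi(z)$ be the convex hull of the resulting profiles.

By (7) and backward induction, the values of the two problems at $z$ differ by at most $T\eta\|F\|$. By (4), the sets $K^\xi(z)$ and $K(z)$ are within Hausdorff distance $T\eta$, for every $z$.

*Step 2: the components.* A state of $\tilde S_i$ consists of a clock and symbols $z_i^{\ell,a,\sigma}\in\hat X_i$, indexed by lanes $\ell$, indices $a\in[M_1]$ and words $\sigma\in[b]^T$. The clock stores $k$ modulo $T$ and whether $k<T$. It thus determines the age of every lane. All symbols start at $q_i(x_i^0)$.

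An external input is an array of elements $u_i^{\ell,a,\sigma'}\in U_i$, where $\sigma'$ ranges over the words of length less than $T$. If lane $\ell$ has age $t$, its symbols are updated to

$$\hat f_i\Big(z_{\mathcal N_i}^{\ell,a,\sigma},\ u_i^{\ell,a,\sigma_0\cdots\sigma_{t-1}},\ \xi_i(t,\sigma_t)\Big).$$

The exception is when a new block of the lane starts at the next time. Its symbols are then reset to a fixed $z_i^*\in\hat X_i$. The output at $i$ is the empirical law of all $z_{\mathcal N_i}^{\ell,a,\sigma}$.

Choosing the inputs of one lane during one block amounts to choosing $M_1$ tree policies, truncated if the block is short. The empirical laws of the lane are given by the mean of their tree profiles. The starting state $z$ is $q(x^0)$ in the first block and $z^*$ afterwards. Choices in different blocks and lanes do not constrain each other.

*Step 3: completeness.* Let $y\in\mathcal B(x^0)$. In each block, the symbolic process of Lemma 1 has a profile in $K(z)$. By Step 1 and Lemma 3, this profile is within $(T+1)\eta\le2T\eta$ of the mean of $M_1$ tree profiles. Use the corresponding inputs. At time $k$, lane $\ell$ is then within $\delta_\ell(k)+\varepsilon/3$ of $y_i(k)$ for all $i$. Now apply (6).

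*Step 4: soundness.* Take any input sequence of the composition. In each block, the mean tree profile lies in $K^\xi(z)$, so it is within $T\eta$ of a point of $K(z)$. That point is the mean profile of a randomly chosen policy.

For each lane, define an adapted input that draws such a policy independently at the start of every block and applies it to the vectors $e(k)$ of that block. By Lemma 1, the local laws of $\Sigma$ under this input are within $\delta_\ell(k)+\varepsilon/3$ of those of lane $\ell$. A controller that picks $\ell$ uniformly at time $0$ therefore has error at most $\varepsilon$, by (6). $\square$

Theorem 3 transfers every specification on sequences of local laws, convex or not, with an $\varepsilon$ margin in each direction. Its refinement, unlike that of Theorem 2, may require centralized computation.

### 4.3 The size of approximately bisimilar abstractions under feedback

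The completeness proofs above look $T$ steps ahead in the target sequence. Bisimulation forbids this, and the next theorem shows what that restriction costs.

View $\Sigma$ as a transformer of distributions, as in [23]. The states of the transition system $S(\Sigma)$ are the probability measures on $X$, and its initial state is $\delta_{x^0}$. Its inputs are the possibly randomized state feedbacks. The successor is the law of the next state, and the output is the family of marginals on the sets $\mathcal N_i$.

**Theorem 4.** *There are constants $\varepsilon_0,c_1>0$ and fixed parameters with the following property. For infinitely many $N$, there are a network of $N$ subsystems satisfying Assumption 1 and an initial state such that every finite transition system $\varepsilon_0$-bisimilar to $S(\Sigma)$ has at least*

$$2^{N^2/(\log N)^{c_1}}$$

*states. If that system is a composition of $N$ components, one of them needs at least $N/(\log N)^{c_1}$ bits of state.*

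We use two published results.

- **Codes [24].** For infinitely many $l$ there is a systematic code $\operatorname{Enc}:\mathbb F_2^l\to\mathbb F_2^{l'}$ with $l'=O(l)$, with relative distance at least an absolute constant, and with an encoding circuit of size $O(l)$.
- **Assignment testers [17, Section 9], building on [18].** There are a finite alphabet and a constant $c_0>0$ as follows. For every Boolean circuit of size $s$, there are $s(\log s)^{O(1)}$ two-variable constraints on its input bits and on auxiliary variables over this alphabet. Every accepted input extends to an assignment that satisfies all constraints. Every assignment violates at least a fraction $c_0\delta$ of them, where $\delta$ is the relative Hamming distance of its input part from the accepted set.

*Proof of Theorem 4. Step 1: the network.* Take a circuit of size $O(l)$ on three $l'$-bit blocks $(\mathsf X,\mathsf Y,\mathsf Z)$ that accepts exactly the strings

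$$\big(\operatorname{Enc}(\alpha),\ \operatorname{Enc}(\tau),\ \langle\alpha,\tau\rangle\mathbf 1\big),\qquad\alpha,\tau\in\mathbb F_2^l.$$

Apply the assignment tester and discard unused auxiliary variables. Replace each variable by a *cloud* with one subsystem per occurrence, or a single subsystem if it is an input bit that does not occur. Put on each cloud a bounded-degree graph whose edge expansion is at least an absolute constant. Join the two subsystems that belong to each constraint. The resulting graph has bounded degree, and $l\le N\le l(\log l)^{O(1)}$.

Each subsystem has a *current* register, a *delayed* register and a noise register. In one step, the current register receives $u_i$, the delayed register receives the old current value, and the noise register receives a fair bit $w_i$. The first two registers range over the alphabet of the variable, embedded in $[0,1]$ with constant spacing. The third ranges over $[0,1]$. The state is forgotten after two steps, so Assumption 1 holds with $\beta(s,k)=2^{1-k}s$ and $\gamma(\nu)=2\nu$. Fix any $x^0$.

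The *reading* of a subsystem is its delayed register if it lies in a cloud of $\mathsf X$, and its current register otherwise.

*Step 2: many reachable laws.* Let $W$ be a subspace of $\mathbb F_2^l$. After one step, a feedback can compute a uniform $\alpha\in W$ from the noise registers and write $\operatorname{Enc}(\alpha)$ into the clouds of $\mathsf X$. Call the resulting law $\mu_W$.

For each $\tau$, a further feedback writes $\operatorname{Enc}(\tau)$, the block $\langle\alpha,\tau\rangle\mathbf 1$ and satisfying auxiliary values into the other clouds. Call this successor $\mu_{W,\tau}$. Under it, the readings are constant on clouds and satisfy all constraints. Each reading in $\mathsf Z$ equals $1$ with probability

$$p_W(\tau)=\begin{cases}0,&\tau\in W^\perp,\\ 1/2,&\text{otherwise.}\end{cases}$$

Let $S'$ be $\varepsilon_0$-bisimilar to $S(\Sigma)$. Since $S(\Sigma)\preccurlyeq^{\varepsilon_0}S'$, the law $\mu_W$ is related to a reachable state $s_W$ of $S'$. Since $S'\preccurlyeq^{\varepsilon_0}S(\Sigma)$, every reachable state $s$ is related to some law, and we fix one such law $\mu(s)$. For every $\tau$, the law $\mu=\mu(s_W)$ then has a successor $\mu'$ whose output is within $2\varepsilon_0$ of that of $\mu_{W,\tau}$.

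*Step 3: $\mu$ determines $W$.* All implied constants below are absolute. Because the alphabet has constant spacing, any event about the readings in one neighborhood has the same probability under $\mu'$ and $\mu_{W,\tau}$, up to $O(\varepsilon_0)$.

Sample a state from $\mu'$, and give each variable the plurality reading of its cloud, with a fixed rule for ties. Each cloud edge has unequal readings with probability $O(\varepsilon_0)$. By expansion, the expected fraction of each cloud that differs from the plurality is $O(\varepsilon_0)$.

A constraint violated by the plurality assignment is either violated by its two subsystems or involves a subsystem that differs from its plurality. So the expected fraction of violated constraints is $O(\varepsilon_0)$. By the property of the tester, the plurality string $(\mathsf X,\mathsf Y,\mathsf Z)$ has expected relative distance $O(\varepsilon_0)$ from a nearest accepted string

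$$\big(\operatorname{Enc}(\alpha'),\ \operatorname{Enc}(\tau'),\ \langle\alpha',\tau'\rangle\mathbf 1\big).$$

Moreover, $\mathsf Y$ has expected relative distance $O(\varepsilon_0)$ from $\operatorname{Enc}(\tau)$, and the expected fraction of ones in $\mathsf Z$ is $p_W(\tau)+O(\varepsilon_0)$.

Let $\operatorname{Dec}$ denote nearest-codeword decoding. By Markov's inequality and the distance of the code, $\tau'=\tau$ and $\alpha'=\operatorname{Dec}(\mathsf X)$ with probability $1-O(\varepsilon_0)$. Hence

$$\mathbb P\big(\langle\operatorname{Dec}(\mathsf X),\tau\rangle=1\big)=p_W(\tau)+O(\varepsilon_0).$$

The block $\mathsf X$ is read from delayed registers, so its law is determined by $\mu$ alone. Choose $\varepsilon_0$ so that the error term is less than $1/4$ in absolute value. Then $\mu(s_W)$ determines $W^\perp$, and the map $W\mapsto s_W$ is injective.

Counting graphs of linear maps from $\mathbb F_2^{\lfloor l/2\rfloor}$ to $\mathbb F_2^{\lceil l/2\rceil}$ gives at least $2^{\lfloor l^2/4\rfloor}$ subspaces. Since $l\ge N/(\log N)^{O(1)}$, the theorem follows. $\square$

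## 5 Case study: Temperature Control for a Circular Building

Consider the circular interconnection of [1, Section 5.2]:

$$x_i(k+1)=(1-2\alpha-\alpha_e)x_i(k)+\alpha\big(x_{i-1}(k)+x_{i+1}(k)\big)+\alpha_hu_i(k)+\alpha_et_e+gw_i(k).$$

Let $u_i\in\{0,1\}$, let the coefficients be positive with $2\alpha+\alpha_e\le1$, and let the noises have a common law with support $[-\bar w,\bar w]$. The interval

$$\big[t_e-g\bar w/\alpha_e,\ \ t_e+(\alpha_h+g\bar w)/\alpha_e\big]$$

is invariant. After rescaling, the model has the form (1) with $d=3$. By Appendix A.1, it satisfies Assumption 1 with $\rho=1-\alpha_e$ for every $N$.

The two usual noise-free models each have an error that no grid removes. A single nominal trajectory has first-moment error at least $g\min_z\mathbb E|w_i-z|$ at every positive time. A model that treats $w_i$ as a worst-case disturbance cannot certify any temperature band narrower than $2g\bar w$, however unlikely the extreme values are.

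By contrast, fix a band, a probability $p_0$ and a tolerance $\varrho\in(0,1)$, in rescaled units. Corollary 1 provides one finite model of a room that serves for buildings of every size. If the safety game on the composition is won, each room can be kept within $2\varrho$ of the band with probability at least $p_0-2\varrho$ at every time. If the game is lost, no controller keeps each room in the band with probability $p_0$ at every time, even with all measurements and unlimited memory.

This example is analytical. Under a small-gain condition, our proof gives only $M\le\exp(\exp(O(1/\varepsilon)))$, which is far too large for computation. The soundness proof, however, is valid for any number of copies, so a game won with few copies already yields a certified controller.

## 6 Conclusion

For bounded-degree, incrementally stable networks with bounded states and noises and finite local inputs, probability can be removed from the abstraction at a cost per subsystem that is independent of the network size. The resulting models reproduce, to any precision and for all times, the local laws achievable by centralized feedback. Approximate bisimulation of those laws cannot in general be achieved at such a cost.

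The results concern each neighborhood at each time. They do not bound the probability that the whole network is safe simultaneously, or that a trajectory is safe forever. Whether the number of copies can be made polynomial in $1/\varepsilon$ under a small-gain condition remains open.

## References

[1] S. Saharsh, S. Belamfedel Alaoui, A. Swikir, P. Jagtap, A. Saoud. Compositional approximately bisimilar abstractions of stochastic interconnected systems. arXiv:2610.34895, 2026.

[2] A. Lavaei, S. Soudjani, A. Abate, M. Zamani. Automated verification and synthesis of stochastic hybrid systems: A survey. *Automatica* 146, 2022.

[3] A. Lavaei, S. Soudjani, M. Zamani. Compositional (in)finite abstractions for large-scale interconnected stochastic systems. *IEEE Trans. Automat. Control* 65, 2020.

[4] M. Nazeri, F. B. Mathiesen, S. Soudjani, A. Abate. Data-driven factored abstractions of stochastic systems. arXiv:2611.24663, 2026.

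[5] I. Gracia, M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.

[6] P. Tabuada. *Verification and Control of Hybrid Systems.* Springer, 2009.

[7] M. Zamani, P. Mohajerin Esfahani, R. Majumdar, A. Abate, J. Lygeros. Symbolic control of stochastic systems via approximately bisimilar finite abstractions. *IEEE Trans. Automat. Control* 59, 2014.

[8] M. Zamani, I. Tkachev, A. Abate. Towards scalable synthesis of stochastic control systems. *Discrete Event Dyn. Syst.* 27, 2017.

[9] L. Blackmore, M. Ono, A. Bektassov, B. C. Williams. A probabilistic particle-control approximation of chance-constrained stochastic predictive control. *IEEE Trans. Robotics* 26, 2010.

[10] M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.

[11] A. Shapiro. On complexity of multistage stochastic programs. *Oper. Res. Lett.* 34, 2006.

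[12] G. Ch. Pflug, A. Pichler. Approximation of multistage stochastic processes. arXiv:2611.35763, 2026.

[13] C. Lautemann. BPP and the polynomial hierarchy. *Inform. Process. Lett.* 17, 1983.

[14] L. Babai, S. Moran. Arthur–Merlin games: A randomized proof system, and a hierarchy of complexity classes. *J. Comput. System Sci.* 36, 1988.

[15] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

[16] M. Romero, M. Wrochna, S. Živný. Treewidth-pliability and PTAS for Max-CSPs. *Proc. SODA*, 2021.

[17] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[18] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38, 2008.

[19] C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43, 1991.

[20] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.

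[21] N. Alon, J. H. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.

[22] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199, 1994.

[23] S. Akshay, B. Genest, N. Vyas. Distribution-based objectives for Markov decision processes. *Proc. LICS*, 2018.

[24] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory* 42, 1996.

## Appendix

### A.1 A small-gain condition for Assumption 1

Suppose there are $a_{ij}\ge0$ and $\rho\in(0,1)$ such that, for all $i$, $x$, $x'$ and $u_i$,

$$\mathbb E\big\|f_i(x_{\mathcal N_i},u_i,w_i)-f_i(x'_{\mathcal N_i},u_i,w_i)\big\|\le\sum_{j\in\mathcal N_i}a_{ij}\|x_j-x_j'\|,\qquad\sum_ja_{ij}\le\rho.$$

For the processes of Assumption 1, put $E(k)=\max_i\mathbb E\|x_i(k)-x_i'(k)\|$. Conditioning on $\mathcal F_k$ gives $E(k+1)\le\rho E(k)+\nu$. Hence the assumption holds with $\beta(s,k)=\rho^ks$ and $\gamma(\nu)=\nu/(1-\rho)$.

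### A.2 Proof of Lemma 3

Adjoin to each coordinate $P_c^a$ the coordinate $1-P_c^a$. It then suffices to bound the averages from above. Join two distinct coordinates when their balls intersect. This graph has degree at most $\Delta=2DTA$. Different components involve disjoint factors, so we may assume that it is connected. Let $Q_0$ be its adjacency matrix.

Put $\theta=\eta/2$, $\delta=\Delta/(\theta M)$ and $\varphi^a=P^a-\bar P^a$. We choose $\pi^1,\pi^2,\dots$ in turn and set

$$Q_a=Q_{a-1}+\delta\operatorname{diag}\varphi^a(\pi^a).$$

Let $\Lambda_a$ be the largest eigenvalue of $Q_a$. We show that the choices can be made so that

$$\Lambda_a\le\Lambda_{a-1}+\delta\theta.\tag{8}$$

Since $\Lambda_0\le\Delta$, this gives $\Lambda_a\le2\Delta$ for all $a\le M$. Every diagonal entry of $Q_M$ is at most $\Lambda_M$. Hence $\frac1M\sum_a\varphi_c^a(\pi^a)\le2\Delta/(M\delta)=\eta$, as required.

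Suppose that (8) holds for all earlier indices. Let $\psi>0$ be the Perron eigenvector of $Q_{a-1}$. The diagonal entries of $Q_{a-1}$ are at least $-\Delta/\theta$. For adjacent $c,c'$, the eigenvalue equation at $c'$ therefore gives

$$\psi_c\le(2\Delta+\Delta/\theta)\,\psi_{c'}\le(2\Delta/\theta)\,\psi_{c'}.\tag{9}$$

Choose $\pi^a$ to minimize $\sum_c\psi_c^2\varphi_c^a(\pi)$, and write $\varphi_c=\varphi_c^a(\pi^a)$. Take a random $\pi'$ with $\mathbb E\varphi^a(\pi')=0$. For a set $S$ of coordinates, overwrite $\pi^a$ with $\pi'$ on the union of their balls. Coordinates in $S$ now have mean zero. Those in the outer boundary $\partial S$ change by at most $1$, and all others are unchanged. Minimality gives

$$\sum_{c\in S}\psi_c^2\varphi_c\le\sum_{c\in\partial S}\psi_c^2.\tag{10}$$

Let $\chi>0$ be the Perron eigenvector of $Q_a$, normalized by $\sum_c\chi_c^2=1$, and put $g_c=\chi_c/\psi_c$. Let $c^*$ maximize $g$ over the closed neighborhood of $c$. Apply (10) to $S=\{c:g_c^2>s\}$ and integrate over $s>0$. This yields

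$$\sum_c\chi_c^2\varphi_c\le\sum_c\psi_c^2\big(g_{c^*}^2-g_c^2\big)\le\theta+\frac2\theta\sum_c\psi_c^2(g_{c^*}-g_c)^2.$$

The second inequality uses $2g_c(g_{c^*}-g_c)\le\theta g_c^2+\theta^{-1}(g_{c^*}-g_c)^2$.

Each edge occurs at most once as $\{c,c^*\}$ with $g_{c^*}>g_c$. By (9),

$$\sum_c\chi_c^2\varphi_c\le\theta+\frac{4\Delta}{\theta^2}\,\mathcal E,\qquad\mathcal E=\sum_{\text{edges }\{c,c'\}}\psi_c\psi_{c'}(g_c-g_{c'})^2.$$

The equation $Q_{a-1}\psi=\Lambda_{a-1}\psi$ gives the classical ground-state identity $\chi^\top Q_{a-1}\chi=\Lambda_{a-1}-\mathcal E$. Therefore

$$\Lambda_a=\chi^\top Q_a\chi\le\Lambda_{a-1}+\delta\theta+\Big(\frac{4\Delta\delta}{\theta^2}-1\Big)\mathcal E.$$

Finally, $4\Delta\delta/\theta^2=128(DTA)^2/(\eta^3M)\le1$, which proves (8). $\square$
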